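# The missing rich in callback surveys: minimax rates for inequality measures and identification of the Pareto exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inequality measures are sensitive to top incomes, and rich households often do not answer surveys. We determine how much of this loss callback data can repair. We consider the logistic callback model with unknown call effects and an unknown income effect that is nonincreasing or, more generally, of controlled variation. Suppose that the income tail is $O(y^{-a})$ and that response probabilities decay no faster than $y^{-b}$, where $b>0$, $a>\max(1,b)$ and $a\ne2+3b$. With $N$ households and a fixed number of calls, the minimax rate for the mean, the Gini index and the Lorenz curve is $N^{-\min\{1/2,\,(a-1)/(a+3b)\}}$. A known response function would give $b$ in place of $3b$. The rate is attained by a new estimator whose weights are the lengths of a queue. It has no tuning parameter and does not use $a$ or $b$. For identical calls and $a\neq2$, we also obtain the minimax rate jointly in the sample size and the number of calls. Under second-order tail conditions, two calls identify the population Pareto exponent even with an unknown link and unobserved heterogeneity. In the logistic model with $\max(1,3b)<a<2+3b$, these conditions also yield Wald intervals for the Gini index.

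## 1 Introduction

Much of what is known about economic inequality comes from household surveys. Let $Y>0$ denote income, with continuous distribution function $F$, survival function $\bar F=1-F$ and mean $\mu$. We study the Gini index, the Lorenz curve and the Theil index,
$$
\theta_{\rm Gini}=1-\frac1\mu\int_0^\infty\bar F(y)^2dy,\qquad
L(\tau)=\frac1\mu\int_0^\tau F^{-1}(x)\,dx,\qquad
\theta_{\rm Theil}=\frac{E(Y\log Y)}{\mu}-\log\mu .
$$
All three are sensitive to the upper tail. That tail is approximately Pareto, $\bar F(y)\asymp y^{-a}$, with $a$ commonly reported between 1.5 and 3 (Gabaix, 2009).

Rich households tend to respond less often. Respondents alone cannot distinguish a thin tail from a heavy tail with declining response, and the difference can be very large (Schulz and Milaković, 2023). Existing remedies include regional response rates (Korinek et al., 2007) and rich lists (Vermeulen, 2018).

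Callback records offer a remedy from within the survey. Each household is contacted up to $m\ge2$ times. Let $D=j$ if it responds at call $j$, and $D=m+1$ if it never responds. We observe $D$, and we observe $Y$ only if $D\le m$. Following Alho (1990), suppose that $\pi_j(y)=\Pr(D=j\mid D\ge j,Y=y)$ satisfies
$$
\operatorname{logit}\pi_j(y)=\alpha_j+q(y),\qquad j=1,\ldots,m. \tag{1.1}
$$
Here the call effects $\alpha_j$, the function $q$ and the distribution $F$ are all unknown.

For parametric $q$, Qin and Follmann (2014) developed full-likelihood estimation. Wang, Wang, Yu and Li (2026), whose paper is our starting point, extended it to inequality measures. Their result for the Gini index requires $E\{Y^2/\Pr(D\le m\mid Y)\}<\infty$. If response probabilities decay like $y^{-b}$, this means $a>2+b$. Miao et al. (2025) proved that $F$ is identified without a parametric form for $q$. Their efficiency theory concerns root-$N$ estimation, and their estimators use parametric working models. Slow rates caused by small selection probabilities have been studied by Khan and Tamer (2010), Ma and Wang (2020) and Dorn (2026). In that work, selection depends on covariates that are observed for everyone.

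These results leave open how well inequality can be measured when incomes are heavy-tailed and the response probability of the rich must itself be learned from callbacks. We answer this question as follows. Conditions C1–C3 are stated in Appendix A.

**(a)** We introduce a tuning-free weighting method. Respondents are sorted by income, second-call respondents join a queue, and first-call respondents serve it. The queue length supplies the weight. A finite-sample error bound holds under a variation condition (C1) that covers every nonincreasing $q$.

**(b)** Under C1 and the tail bounds C2, with $a>\max(1,b)$ and $a\ne2+3b$, this estimator attains the minimax rate $N^{-\min\{1/2,(a-1)/(a+3b)\}}$ for the mean, the Gini index and the Lorenz curve. The threshold for root-$N$ estimation is thus $a=2+3b$.

**(c)** When all call effects are equal and $a\notin\{2,2+3b\}$, we find the minimax rate jointly in $N$ and $m$. This determines the order of the number of calls needed to match the rate of a survey without nonresponse.

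**(d)** Under second-order tail conditions (C3), two calls identify $a$ without model (1.1). Unobserved heterogeneity is allowed and may depend on income. With suitable thresholds, we obtain a rate-optimal estimator of $a$ and Wald intervals for it. If (1.1), C1 and C2 also hold and $\max(1,3b)<a<2+3b$, we obtain Wald intervals for the Gini index.

The factor 3 has a simple source. Among $n$ households with a small response probability $\pi$, about $n\pi$ respond at each call. Callbacks reveal $\pi$ only through the depletion between calls, which has relative size $\pi$. Detecting it requires $(n\pi)^{-1/2}\lesssim\pi$, that is, $n\pi^3\gtrsim1$. For one homogeneous population, this cube appears in the classical variance of removal sampling (Zippin, 1956; Seber and Le Cren, 1967). Our task is to reach this limit at all income levels at once, when $\pi$ tends to zero at an unknown rate.

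Section 2 presents the estimator and the minimax theory. Section 3 treats the Pareto exponent and confidence intervals, and Section 4 concludes. Proofs are in Appendix B.

## 2 Nonparametric estimation of inequality measures

### 2.1 Queue-weighting approach

Let $(Y_i,D_i)$, $i=1,\ldots,N$, be independent copies of $(Y,D)$. Put
$$
\rho_1=\pi_1,\qquad \rho_2=(1-\pi_1)\pi_2,\qquad h=1/\pi_2,\qquad t=\frac{e^{\alpha_1}}{e^{\alpha_1}+e^{\alpha_2}},
$$
so that $\rho_j(y)=\Pr(D=j\mid Y=y)$. Under (1.1),
$$
\rho_1+\rho_2h=1,\qquad \frac{t\rho_2}{(1-t)\rho_1}=1-\pi_2. \tag{2.1}
$$
By the first identity, weights of 1 at the first call and $h(Y)$ at the second remove the selection bias.

The second identity shows how to generate such weights. Consider a queue with arrival rate $t\rho_2$ and service rate $(1-t)\rho_1$. Its stationary length $Q$ is geometric with ratio $1-\pi_2$, so $E(1+Q)=h$.

We run this queue through the data. Sort the households with $D_i\le2$ by increasing income, and attach independent uniform variables $U_i$ on $(0,1)$. For a trial value $s\in[0,1]$ of $t$, define
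$$
A_i^+=I(D_i=2,\ U_i\le s),\qquad A_i^-=I(D_i=1,\ U_i>s),
$$
$$
Q_0=0,\qquad Q_i=\max(Q_{i-1}+A_i^+-A_i^-,\,0).
$$
The weights and the weighted survival function are
$$
W_i(s)=I(D_i=1)+I(D_i=2)(1+Q_{i-1}),\qquad H_s(y)=\frac1N\sum_iW_i(s)I(Y_i>y).
$$
Raising $s$ adds arrivals and removes services, so every weight is nondecreasing in $s$. We calibrate $s$ to the known sample size:
$$
\hat t=\inf\{s:H_s(0)\ge1\},\qquad \hat F(y)=1-\min\{H_{\hat t}(y),1\},\quad y\ge0, \tag{2.2}
$$
with $\inf\emptyset=1$. Inequality measures are estimated by substituting $\hat F$ for $F$. Sorting and bisection over the $U_i$ take $O(N\log N)$ operations.

The recursion is that of Lindley (1952). Determining $t$ from the total mass is the identification argument of Miao et al. (2025). Lewbel and Schennach (2007) used ordered data to avoid smoothing in a different weighting problem. We are not aware of an earlier use of queue lengths as nonresponse weights.

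Informally, the queue remembers about $h^2$ respondents, which is the number needed to learn $h$. Where respondents are too few, it has no time to grow. It therefore does its own smoothing and trimming.

### 2.2 Finite-sample and asymptotic properties

We begin with known $t$. For $0\le y\le T$, let
$$
\omega(y,T)=\Big(\frac1N\int_y^Th^3\,dF\Big)^{1/2}+\frac{h(T)^3}{N}.
$$

**Theorem 1.** *Assume (1.1) and C1. There is a constant $C$, depending only on the constant $K$ in C1, such that for every $N\ge1$ and $T>0$,*
$$
E\int_0^\infty|H_t(y)-\bar F(y)|\,dy\le C\Big\{\int_0^T\omega(y,T)\,dy+\int_T^\infty y\,dF(y)\Big\}.
$$

The estimator does not involve $T$, so the bound holds with the best $T$. No Pareto assumption is needed.

Let $\mathcal M(a,b,K)$ be the class of models (1.1) satisfying C1 and C2, and put
$$
r_N=N^{-\min\{1/2,\ (a-1)/(a+3b)\}}.
$$

**Theorem 2.** *Let $b>0$, $a>\max(1,b)$ and $a\ne2+3b$. Uniformly over $\mathcal M(a,b,K)$, the estimator (2.2) satisfies*
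$$
\int_0^\infty|\hat F-F|\,dy+|\hat\mu-\mu|+|\hat\theta_{\rm Gini}-\theta_{\rm Gini}|+\sup_\tau|\hat L(\tau)-L(\tau)|=O_p(r_N).
$$
*The error of $\hat\theta_{\rm Theil}$ is uniformly $O_p(r_N)$ if $a>2+3b$, and $O_p(r_N\log N)$ if $a<2+3b$.*

### 2.3 Minimax lower bounds

The estimator uses only two calls. We now show that no use of any fixed number of calls improves its rate. Define
$$
r_{N,m}=\max\big\{N^{-1/2},\ N^{-(a-1)/a},\ (Nm^3)^{-(a-1)/(a+3b)}\big\},
$$
which has the order of $r_N$ for fixed $m$. Let $M_0$ be the model with
$$
\bar F(y)=y^{-a}\quad(y\ge1),\qquad \alpha_1=\cdots=\alpha_m=0,\qquad q(y)=-b\log y .
$$
This is the form of $q$ selected in the application of Wang et al. (2026).

**Theorem 3.** *Fix $a>1$, $b>0$, $\tau\in(0,1)$, $\eta>0$ and a sufficiently large $K$. There is $c>0$ such that, for all large $N$ and every $m\ge2$, some model $M_1$ has the following properties.*

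*(i) Both $M_0$ and $M_1$ belong to $\mathcal M(a,b,K)$, with equal call effects and smooth decreasing $q$.*

*(ii) The laws of the entire observed sample under $M_0$ and $M_1$ are within $\eta$ in total variation.*

*(iii) Each of $\mu$, $\theta_{\rm Gini}$, $L(\tau)$ and $\theta_{\rm Theil}$ differs between the models by at least $c\,r_{N,m}$. If $r_{N,m}>N^{-1/2}$, the Theil indices differ by at least $c\,r_{N,m}\log N$.*

Under one of the two models, any estimator errs by at least half the stated difference with probability at least $(1-\eta)/2$. For fixed $m$, all rates in Theorem 2 are therefore minimax, including the logarithm. Table 2.1 compares them with two benchmarks, which are verified in Appendix B.4.

**Table 2.1.** Minimax rates for the Gini index with $m$ fixed and $a>\max(1,b)$, excluding boundary values of $a$.

| Information available | Rate is $N^{-1/2}$ when | Rate otherwise |
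|---|---|---|
| All incomes observed | $a>2$ | $N^{-(a-1)/a}$ |
| Known response probabilities | $a>2+b$ | $N^{-(a-1)/(a+b)}$ |
| Callback data, $q$ unknown | $a>2+3b$ | $N^{-(a-1)/(a+3b)}$ |

Theorem 3 also limits what can be concluded from a parametric fit. Let $m$ be fixed and $a<2+3b$. Suppose an interval for the Gini index has length $O_p(N^{-1/2})$ and limiting coverage 0.95 under $M_0$. Under $M_0$, it covers the Gini index of $M_1$ with probability at most $0.05+o(1)$. By (ii), its coverage under $M_1$ is at most $0.05+\eta+o(1)$. Again by (ii), no specification test or information criterion can reliably detect the departure.

Wang et al. (2026) estimate $b=0.191$ for the Consumer Expenditure Survey. At this value, the last two thresholds in Table 2.1 are 2.19 and 2.57. Both lie in the usual range of income exponents.

### 2.4 The number of callbacks

Suppose that the same contact protocol is repeated, so that $\alpha_1=\cdots=\alpha_m$. Let $k=\lfloor m/2\rfloor$. Treat calls $1,\ldots,k$ as a single first call, and calls $k+1,\ldots,2k$ as a single second call. Compute $\hat F_m=1-\min(H_{1/2},1)$ from the merged data.

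**Theorem 4.** *Let $a>1$, $b>0$ and $a\notin\{2,2+3b\}$. There is $C=C(a,b,K)$ such that*
$$
E\int_0^\infty|\hat F_m-F|\,dy\le C\,r_{N,m}
$$
*for all $N\ge1$, all $m\ge2$ and all models in $\mathcal M(a,b,K)$ with equal call effects. For sufficiently large $K$, $r_{N,m}$ is thus the minimax rate in this class for the mean, the Gini index and the Lorenz curve, however $m$ varies with $N$.*

Where nonresponse determines the rate, the design enters through $Nm^3$. Doubling the number of calls changes this quantity as much as an eightfold increase in the sample. The complete-data rate is attainable exactly when
$$
m\gtrsim
\begin{cases}
1,&a>2+3b,\\
N^{(2+3b-a)/\{6(a-1)\}},&2<a<2+3b,\\
N^{b/a},&1<a<2.
\end{cases}
$$

## 3 Inference for the Pareto exponent and the Gini index

### 3.1 Identification and estimation of the Pareto exponent

In this subsection we drop model (1.1). Each household has a latent variable $\Pi\in(0,1)$, which may depend on income. Given $(Y,\Pi)$, it responds at the first call with probability $\Pi$. Failing that, it responds at the second with probability $\Psi(\Pi)$, for an unknown function $\Psi$. Later calls are unrestricted.

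Condition C3 requires the first two conditional moments of $\Pi$ to decay like $y^{-b}$ and $y^{-2b}$, and the third to be $O(y^{-3b})$. It also requires $\Psi(x)=d_1x+d_2x^2+O(x^3)$ with $d_1>0$ and $d_2\ne d_1$.

Let $f$ be the income density, and let $g_j=f\rho_j$ be the observable income subdensity at call $j$. Both $g_1$ and $g_2$ have Pareto exponent $a+b$. However,
$$
d_1g_1(y)-g_2(y)\sim(d_1-d_2)f(y)E(\Pi^2\mid Y=y)
$$
has exponent $a+2b$, and $d_1=\lim_{y\to\infty}g_2(y)/g_1(y)$. The population exponent is recovered from
$$
a=2(a+b)-(a+2b).
$$
This resembles the moment-ratio bound of Chao (1987) for an unseen population. Under C3, heterogeneity changes the constant in such a ratio, but not its exponent.

For a deterministic threshold $T=T_N$, let $n_j$ count the call-$j$ respondents with $Y_i>T$. Let $\bar X_{jl}$ be their average of $\{\log(Y_i/T)\}^l$. Define $\hat\Delta_l=\bar X_{2l}-\bar X_{1l}$ and
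$$
\hat\gamma_1=\bar X_{11},\qquad \hat\gamma_2=\frac{\hat\Delta_2}{2\hat\Delta_1}-\hat\gamma_1,\qquad \hat a=\frac2{\hat\gamma_1}-\frac1{\hat\gamma_2}.
$$
Here $\hat\gamma_1$ is the Hill (1975) estimator for the first call. Put
$$
\widehat{\rm se}=\frac{\hat\gamma_1\{\hat\gamma_1^2+(\hat\gamma_1-\hat\gamma_2)^2\}^{1/2}}{\hat\gamma_2^2\,|\hat\Delta_1|}\Big(\frac1{n_1}+\frac1{n_2}\Big)^{1/2},
\qquad v_T=\Big(\frac{T^{a+3b}}N\Big)^{1/2}.
$$

**Theorem 5.** *Assume C3 with second-order exponent $\sigma$. Let $T\to\infty$ and $v_T\to0$.*

*(i) We have $\hat a-a=O_p(v_T+T^{-\sigma})$. In particular, $T=\log N$ gives consistency under every such model, so $a$ is identified. The choice $T\asymp N^{1/(a+3b+2\sigma)}$ gives the rate $N^{-\sigma/(a+3b+2\sigma)}$.*

*(ii) If $T^{-\sigma}=o(v_T)$, then $(\hat a-a)/\widehat{\rm se}\overset d\to\mathcal N(0,1)$.*

*(iii) The rate in (i) cannot be improved uniformly. Fix $m$ and $\eta>0$. There is $c>0$ such that, for large $N$, some model of the form (1.1) has a sample law within $\eta$ of that of $M_0$ in total variation, and a Pareto exponent differing from $a$ by at least $cN^{-\sigma/(a+3b+2\sigma)}$. These models satisfy C3 on $y\ge1$ with the same $\sigma$, uniformly bounded remainder constants, and exponents and coefficients converging to those of $M_0$. If $a>1$, the Gini indices differ by at least $cN^{-(a-1+\sigma)/(a+3b+2\sigma)}$.*

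### 3.2 Confidence intervals for the Gini index

We return to model (1.1), where $\Pi=\pi_1(Y)$. We combine the queue weights with a fitted Pareto tail. For complete data, such tail replacement was studied by Peng (2001) and Cowell and Flachaire (2007).

For a second deterministic threshold $S=S_N$ and a trial exponent $x>1$, let
$$
\hat p(x)=\frac{H_{\hat t}(S)-H_{\hat t}(2S)}{1-2^{-x}},\qquad
\check H_x(y)=
\begin{cases}
H_{\hat t}(y)-H_{\hat t}(S)+\hat p(x),&y\le S,\\
\hat p(x)(y/S)^{-x},&y>S,
\end{cases}
$$
and put $\hat G(x)=1-\int_0^\infty\check H_x^2\,dy\big/\int_0^\infty\check H_x\,dy$.

**Theorem 6.** *Assume (1.1), C1–C3 and $\max(1,3b)<a<2+3b$. Let $S\to\infty$, $S/T\to0$, $v_T\to0$ and $S^{-\sigma}=o(v_T)$. Then*
$$
\frac{\hat G(\hat a)-\theta_{\rm Gini}}{|\hat G'(\hat a)|\,\widehat{\rm se}}\overset d\to\mathcal N(0,1),
$$
*and the denominator is $O_p(S^{1-a}v_T)$.*

Thus $\hat G(\hat a)\pm1.96\,|\hat G'(\hat a)|\,\widehat{\rm se}$ is an asymptotic 95% interval. The income variance need not be finite.

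The conditions hold when $S=N^{1/(a+3b+2\sigma)}$ and $T/S$ diverges slowly. The length is then within an arbitrarily slowly growing factor of the lower bound in Theorem 5(iii). It is of smaller order than $r_N$ because C3 permits extrapolation, which C2 does not.

## 4 Concluding remarks

When the effect of income on response is unknown, the information that callbacks carry about the rich scales with the cube of their response probability. This moves the root-$N$ threshold for inequality measures from $2+b$ to $2+3b$, and it makes additional calls valuable. Queue weighting attains the resulting rates without tuning. The Pareto exponent can be recovered under much weaker assumptions on the response mechanism.

Our optimality statements concern rates, not constants, and we report no numerical study. The convergence in Section 3 is slow when $b$ is small. As with the Hill estimator, the admissible thresholds there depend on unknown exponents, and we have not analysed a data-driven choice. The joint rate in $N$ and $m$ under arbitrary unknown call effects also remains open.

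## Appendix A. Regularity conditions

Let $K\ge1$ and $a,b>0$.

**C1.** $F$ is continuous and $|\alpha_1-\alpha_2|\le K$. For every $y>0$, the total variation of $h=1/\pi_2$ on $(0,y]$ is at most $Kh(y)$.

**C2.** For all $y>0$, $\bar F(y)\le K(1+y)^{-a}$ and $h(y)\le K(1+y)^b$. Also $\mu\ge1/K$ and $\Pr(D>2)\ge1/K$.

**C3.** For large $y$, $F$ has a density $f$. There are $\sigma\in(0,b]$ and $k_0,k_1,k_2>0$ such that, as $y\to\infty$,
$$
f(y)=k_0y^{-a-1}\{1+O(y^{-\sigma})\},\qquad E(\Pi^l\mid Y=y)=k_ly^{-lb}\{1+O(y^{-\sigma})\}\quad(l=1,2),
$$
and $E(\Pi^3\mid Y=y)=O(y^{-3b})$. As $x\to0$, $\Psi(x)=d_1x+d_2x^2+O(x^3)$, with $d_1>0$ and $d_2\ne d_1$.

The variation bound in C1 holds for every nonincreasing $q$, continuous or not. For some $K$, it also holds if $q$ has bounded variation on $(0,y_0]$ and is nonincreasing afterwards. Condition C2 imposes only inequalities.

The response conditions in C3 hold, for example, under a logistic or complementary log-log link with linear predictor $\alpha_j-b\log y+O(y^{-\sigma})+V$, where the remainder is common to both calls. The random effect $V$, independent of $Y$ in this example, may have any law with $Ee^{3V}<\infty$. In both cases $d_1=e^{\alpha_2-\alpha_1}$, and $d_2$ equals $d_1(1-d_1)$ and $d_1(1-d_1)/2$, respectively.

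## Appendix B. Proofs

### B.1 Two lemmas and proof of Theorem 1

Constants in this subsection depend only on $K$. By C1, $t$ is bounded away from 0 and 1, and
$$
\rho_1+\rho_2\le C/h,\qquad h(x)\le(K+1)h(y)\quad(x\le y). \tag{B.1}
$$

**Lemma 1.** *There is $c_0>0$ such that the following holds whenever $|s-t|h(T)\le c_0$. For each $0\le y\le T$, there is a random variable $B$ with*
$$
E\big|H_s(y)-H_s(T)-\{F(T)-F(y)\}-(s-t)B\big|\le C\omega(y,T),
$$
$$
B\ge\frac1N\sum_{i=1}^NI(y<Y_i\le T)\Pr(D_i>2\mid Y_i),\qquad EB\le C\int_y^Th\,dF.
$$

*Proof.* Households with $D_i>2$ have weight zero and leave the queue unchanged. We may therefore run the recursion over all $N$ households, ordered by income. Condition on all incomes, write $E_Y$ for the conditional expectation, and put $h_i=h(Y_i)$. The pairs $(D_i,U_i)$ are conditionally independent.

*Step 1: moments of the queue.* The arrival and service probabilities are $\lambda_i^+=s\rho_2(Y_i)$ and $\lambda_i^-=(1-s)\rho_1(Y_i)$. By (2.1),
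$$
\lambda_i^+/\lambda_i^-=\kappa(1-1/h_i),\qquad \kappa=\frac{s(1-t)}{t(1-s)}.
$$
For $s$ close to $t$, $|\kappa-1|\le C|s-t|$.

Fix $i$ and put $\varrho=1-1/\{2(K+1)h_i\}$. By (B.1), there is $c_1>0$ such that $|s-t|h_i\le c_1$ implies $\lambda_j^+\le\varrho\lambda_j^-$ for all $j\le i$. Apply step $j$ of the recursion to a geometric variable $G$ with $\Pr(G\ge l)=\varrho^l$. For $l\ge1$, the result is at least $l$ with probability
$$
\varrho^l+(1-\varrho)\varrho^{l-1}(\lambda_j^+-\varrho\lambda_j^-)\le\varrho^l .
$$
The recursion is monotone in its starting value and $Q_0=0$. By induction, $Q_j$ is stochastically smaller than $G$ for every $j\le i$. Hence
$$
E_Y(1+Q_j)^2\le Ch_i^2\qquad\text{if }j\le i\text{ and }|s-t|h_i\le c_1. \tag{B.2}
$$
Take $c_0=c_1/(K+1)$. Then (B.2) applies whenever $Y_i\le T$.

*Step 2: a martingale identity.* We use a quadratic test function, as in Kingman's (1962) analysis of queues. Let $\phi(x)=x(x+1)/2$, $z_i=h_i-1$, and
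$$
J_i=\phi(Q_i)-\phi(Q_{i-1})=A_i^+(Q_{i-1}+1)-A_i^-Q_{i-1}.
$$
Evaluate $\rho_1,\rho_2$ at $Y_i$, and define
$$
B_i=(z_i/t)\{\rho_2(Q_{i-1}+1)+\rho_1Q_{i-1}\}.
$$
By (2.1), $1-\rho_1-\rho_2=z_i\rho_2$ and $(1-t)\rho_1=t\rho_2(1+1/z_i)$. Given the past, $W_i-1$ therefore has mean $\rho_2(Q_{i-1}-z_i)$, while $z_iJ_i/t$ has mean $\rho_2(z_i-Q_{i-1})+(s-t)B_i$. Thus
$$
\xi_i=W_i-1+z_iJ_i/t-(s-t)B_i \tag{B.3}
$$
is a martingale difference.

The variable $W_i+z_iJ_i/t$ vanishes unless $D_i\le2$, and its absolute value is at most $Ch_i(1+Q_{i-1})$. For $Y_i\le T$, (B.1) and (B.2) give
$$
E_Y\xi_i^2\le Ch_i^3,\qquad E_YB_i\le Ch_i,\qquad B_i\ge z_i\rho_2=\Pr(D_i>2\mid Y_i).
$$

*Step 3: summation.* Let $k,\ldots,l$ be the indices with $y<Y_i\le T$, with empty sums equal to zero. Summation by parts gives
$$
\sum_{i=k}^lz_iJ_i=z_l\phi(Q_l)-z_k\phi(Q_{k-1})-\sum_{i=k}^{l-1}(z_{i+1}-z_i)\phi(Q_i).
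$$
Each $\phi$ on the right has conditional mean at most $Ch(T)^2$. By C1, the absolute values of the coefficients sum to at most $Ch(T)$.

Put $B=N^{-1}\sum_{i=k}^lB_i$. Summing (B.3) and using orthogonality of martingale differences yields
$$
E_Y\Big|\frac1N\sum_{i=k}^l(W_i-1)-(s-t)B\Big|\le\frac CN\Big(\sum_{i=k}^lh_i^3\Big)^{1/2}+\frac{Ch(T)^3}N.
$$
Average over incomes using Jensen's inequality. Finally, the empirical probability of $(y,T]$ has mean absolute error at most $[\{F(T)-F(y)\}/N]^{1/2}\le\omega(y,T)$. ∎

If $s>t$, arrivals can outpace services at the highest incomes. The next lemma controls this.

**Lemma 2.** *If $|s-t|h(T)\le c_0$, then for $y\ge T$,*
$$
EH_s(y)\le C\bar F(y)\{1+N|s-t|^3\bar F(T)\}.
$$

*Proof.* Keep the preceding notation and put $\delta=|s-t|$. If $\delta h_i\le c_1$, then $E_YW_i\le C$ by (B.1) and (B.2).

Let $k$ be the first index with $\delta h_k>c_1$, if there is one. Then $Y_k>T$, and $E_YQ_{k-1}\le C/\delta$ by (B.2). For $j\ge k$, (B.1) gives
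$$
\rho_1(Y_j)+\rho_2(Y_j)\le C\delta,\qquad \lambda_j^+-\lambda_j^-\le\lambda_j^-|\kappa-1|\le C\delta^2.
$$
For $i\ge k$, the recursion implies
$$
Q_{i-1}\le Q_{k-1}+\max_{k\le j\le i}\sum_{l=j}^{i-1}(A_l^+-A_l^-).
$$
Put $n=i-k$. Centering the summands and applying Doob's inequality gives
$$
E_YQ_{i-1}\le C\{\delta^{-1}+\delta^2n+(\delta n)^{1/2}\}\le C(\delta^{-1}+\delta^2n).
$$
Therefore $E_YW_i\le C(1+\delta^3n)$.

In all cases, $E_YW_i\le C(1+\delta^3n')$, where $n'$ counts the *other* households with income above $T$. Sum over households with $Y_i>y$ and use the independence of the unordered incomes. ∎

The two lemmas imply the following. If $|s-t|h(T)\le c_0$ and $N|s-t|^3\bar F(T)\le1$, then
$$
E|H_s(y)-\bar F(y)|\le C
\begin{cases}
\omega(y,T)+\bar F(T)+|s-t|\int_y^Th\,dF,&y\le T,\\
\bar F(y),&y>T.
\end{cases} \tag{B.4}
$$
Set $s=t$ and integrate. Since $T\bar F(T)+\int_T^\infty\bar F\,dy=\int_T^\infty y\,dF$, Theorem 1 follows. ∎

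### B.2 Proof of Theorem 2

Under C2, for $T\ge1$, $0\le y\le T$ and $\nu\ge0$,
$$
\int_y^T(1+x)^\nu dF(x)\lesssim T^{\nu-a+2p}(1+y)^{-2p}, \tag{B.5}
$$
where $p=(a-\nu)/2$ if $\nu<a$, and $p$ is any positive number if $\nu\ge a$. The first case follows by integration by parts. For the second, first bound the integrand by $(1+y)^{-2p}(1+x)^{\nu+2p}$.

Let $T=N^{1/(a+3b)}$. Take $p=(a-3b)/2$ if $a>3b$. Otherwise fix $p\in(0,\min(1,a-b))$. In both cases $0<p<a-b$. Put $\epsilon_N=T^{p-a}$, which equals $N^{-1/2}$ if $a>3b$. By (B.5), for $y\le T$,
$$
\omega(y,T)+\bar F(T)\lesssim\epsilon_N(1+y)^{-p},\qquad \int_y^Th\,dF\lesssim(1+y)^{b-a}\le(1+y)^{-p}. \tag{B.6}
$$

*Calibration.* Fix $\Lambda\ge1$ and let $s_\pm=t\pm\Lambda\epsilon_N$. Since $\epsilon_NT^b\to0$, both conditions of (B.4) hold for large $N$. Lemma 1 at $y=0$ and Lemma 2 give
$$
H_{s_\pm}(0)-1=\pm\Lambda\epsilon_NB_\pm+R_\pm,\qquad E|R_\pm|\le C\epsilon_N,
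$$
with $C$ independent of $\Lambda$.

The common lower bound for $B_\pm$ is an average of independent $[0,1]$ variables, with mean at least $1/K-\bar F(T)$. It exceeds $1/(2K)$ with probability tending to one uniformly. By Markov's inequality, $H_{s_-}(0)<1<H_{s_+}(0)$ except on an event of probability at most $C/\Lambda+o(1)$. Hence, uniformly over the class,
$$
\Pr(|\hat t-t|>\Lambda\epsilon_N)\le C/\Lambda+o(1). \tag{B.7}
$$

*The distribution function.* When $s_-\le\hat t\le s_+$, monotonicity of the weights gives
$$
|\hat F(y)-F(y)|\le|H_{s_-}(y)-\bar F(y)|+|H_{s_+}(y)-\bar F(y)|.
$$
By (B.4) and (B.6), the right side has expectation at most $C\Lambda e(y)$, where
$$
e(y)=\epsilon_N(1+y)^{-p}I(y\le T)+y^{-a}I(y>T).
$$
If $a>2+3b$, then $p>1$, and both $\int e\,dy$ and $\int|1+\log y|\,e\,dy$ are $O(N^{-1/2})$. If $a<2+3b$, then $p<1$, and they are $O(T^{1-a})$ and $O(T^{1-a}\log N)$. Markov's inequality and (B.7) transfer these orders, in probability, to the corresponding integrals of $|\hat F-F|$.

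*The functionals.* The errors in $\mu$, $\int\bar F^2dy$ and $\int_0^\tau F^{-1}dx$ are each at most $2\int|\hat F-F|\,dy$. For the last of these, use $\int_0^1|\hat F^{-1}-F^{-1}|\,dx=\int_0^\infty|\hat F-F|\,dy$. Also $E(Y\log Y)=\int(1+\log y)\bar F(y)\,dy$. By C2, these quantities are uniformly bounded and $\mu\ge1/K$. All assertions follow. ∎

### B.3 Proof of Theorem 3

Under $M_0$, the density is $f_0(y)=ay^{-a-1}I(y\ge1)$ and $h_0(y)=1+y^b$. Choose a smooth function $\psi$ supported in $(1,2)$ with $|\psi|,|\psi'|\le1$ and
$$
\int\psi(x)x^{-a-1}dx=0,\qquad \int\psi(x)x^{-a}dx>0.
$$
For $T\ge1$ and small $\epsilon>0$, put $u(y)=1+\epsilon\psi(y/T)$ and $f_1=uf_0$. This is a probability density. Let every call succeed with probability $1/h_1$, where either

- **(A)** $h_1=h_0$, or
- **(B)** $h_1=uh_0$.

On $[T,2T]$, $d\log h_0/d\log y\ge b/2$. Thus $h_1$ is smooth, increasing and larger than 1 when $\epsilon$ is small. Also $f_1\le2f_0$, $h_1\le2h_0$ and $h_1(1)=2$. This proves (i).

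*Distance between the observed laws.* Let $\chi^2$ be the divergence from $M_0$ for one observation. In case (A), the complete-data divergence gives $\chi^2\le\epsilon^2T^{-a}$.

In case (B), suppose that $m\le T^b$. Since $f_1/h_1=f_0/h_0$, the likelihood ratio for a response at call $j$ with income $y$ is
$$
\Big\{\frac{1-1/h_1(y)}{1-1/h_0(y)}\Big\}^{j-1}. \tag{B.8}
$$
It equals 1 outside $[T,2T]$, and $1+O(\epsilon mT^{-b})$ inside. Under $M_0$, a response with income in this interval has probability at most $mT^{-a-b}$. Respondents therefore contribute $O(\epsilon^2m^3T^{-a-3b})$ to $\chi^2$.

The nonresponse probability changes by $O(\epsilon m^2T^{-a-2b})$. Under $M_0$ it is at least $T^{-a}(1-1/m)^m\ge T^{-a}/4$. Its contribution is $O(\epsilon^2m^4T^{-a-4b})$, and so $\chi^2\lesssim\epsilon^2m^3T^{-a-3b}$.

Now take
$$
T=\min\{N^{1/a},\ (Nm^3)^{1/(a+3b)}\}. \tag{B.9}
$$
If the first term is the smaller, use (A). Otherwise $m^3=T^{a+3b}/N\le T^{3b}$, and we use (B). In either case $\chi^2\lesssim\epsilon^2/N$. The total variation distance for $N$ observations is at most $\{(1+\chi^2)^N-1\}^{1/2}$, which is below $\eta$ for a small fixed $\epsilon$.

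*Separation.* The mean increases by $\delta_\mu\asymp\epsilon T^{1-a}$. The survival functions differ only on $[T,2T]$, and by $O(\epsilon T^{-a})$. Consequently:

- $\int\bar F^2dy$ changes by $O(\delta_\mu T^{-a})$;
- $\int_0^\tau F^{-1}dx$ does not change once $1-T^{-a}>\tau$;
- $E(Y\log Y)$ changes by $\delta_\mu\{\log T+O(1)\}$.

There is thus a constant $T_0>1$ such that, for $T\ge T_0$, the Gini index and $L(\tau)$ change by at least $c\delta_\mu$, and the Theil index changes by at least $c\delta_\mu\log T$.

If $r_{N,m}>N^{-1/2}$, then $T^{1-a}=r_{N,m}$ and $\log T\asymp\log N$, which proves (iii). If $r_{N,m}=N^{-1/2}$, use (A) instead, with $T=T_0$ and $\epsilon N^{-1/2}$ in place of $\epsilon$. ∎

### B.4 Proof of Theorem 4 and the benchmarks in Table 2.1

The merged data follow a two-call model (1.1) with $t=1/2$, in which $h$ is replaced by
$$
h_{[k]}=\{1-(1-1/h)^k\}^{-1}.
$$
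Put $x=h/(h-1)$, so that $h_{[k]}=1+1/(x^k-1)$. Bernoulli's inequality and the arithmetic–geometric mean inequality give
$$
\frac hk\le h_{[k]}\le1+\frac hk,\qquad
0\le\frac{dh_{[k]}}{dh}=\frac{kx^{k-1}}{(1+x+\cdots+x^{k-1})^2}\le\frac1k .
$$
The variation of $h_{[k]}$ on $(0,y]$ is therefore at most $Kh(y)/k\le Kh_{[k]}(y)$. Thus C1 holds with the same $K$. Moreover, $h_{[k]}(y)^3\lesssim1+m^{-3}(1+y)^{3b}$.

For $a\ne2+\nu$, integrating the square root of (B.5), with $p=1/2$ when $\nu\ge a$, gives
$$
\int_0^T\Big\{\int_y^T(1+x)^\nu dF(x)\Big\}^{1/2}dy\lesssim1+T^{1+(\nu-a)/2}. \tag{B.10}
$$
Using $\nu=0$ and $\nu=3b$, the bound of Theorem 1 is at most a constant times
$$
N^{-1/2}+T^{1-a}\Big\{1+\frac{T^a}N+\frac{T^{a+3b}}{Nm^3}\Big\}.
$$
With $T$ as in (B.9), this is $O(r_{N,m})$. The last step of Appendix B.2 transfers the rate to the functionals, and Theorem 3 gives the lower bound. ∎

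For the benchmarks, first suppose that the response probabilities are known. Use the weights $I(D_i\le2)/\{\rho_1(Y_i)+\rho_2(Y_i)\}$. Since $\rho_1+\rho_2\ge1/h$, the weighted survival function has mean absolute error at most $(N^{-1}\int_y^Th\,dF)^{1/2}+2\bar F(T)$ for $y\le T$, and $2\bar F(y)$ for $y>T$. Apply (B.10) with $\nu=b$ and $T=N^{1/(a+b)}$.

For the matching lower bound, construction (A) has likelihood ratio $u(y)$ for respondents. With $m$ fixed, it therefore has $\chi^2\lesssim\epsilon^2T^{-a-b}$. The complete-data row follows in the same way from the empirical distribution, $\nu=0$ and $\chi^2\le\epsilon^2T^{-a}$.

### B.5 Proof of Theorem 5

*Part (i).* We have $\rho_1(y)=E(\Pi\mid Y=y)$ and $\rho_2(y)=E\{(1-\Pi)\Psi(\Pi)\mid Y=y\}$. As $\Psi$ is bounded, its expansion holds with a uniform remainder on $(0,1)$. Condition C3 gives
$$
g_1(y)=k_0k_1y^{-a-b-1}\{1+O(y^{-\sigma})\},\qquad
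\frac{g_2(y)}{g_1(y)}=d_1\big[1-k_*y^{-b}\{1+O(y^{-\sigma})\}\big],
$$
where $k_*=(d_1-d_2)k_2/(d_1k_1)\ne0$.

Put $\gamma_l=1/(a+lb)$, $X=\log(Y/T)$ and $\zeta=k_*T^{-b}$. Let $E_j$ denote expectation given $D=j$ and $Y>T$. Under $E_1$, the density of $X$ is the exponential density with mean $\gamma_1$, multiplied by $1+O(T^{-\sigma})$ uniformly. Under $E_2$, it is further multiplied by $1-\zeta e^{-bX}\{1+O(T^{-\sigma})\}$ and renormalized.

For the exponential law,
$$
\operatorname{Cov}(X^l,e^{-bX})=-l!\,(\gamma_2/\gamma_1)(\gamma_1^l-\gamma_2^l).
$$
Hence, for $l=1,2$,
$$
\Delta_l:=E_2X^l-E_1X^l=\zeta\,l!\,(\gamma_2/\gamma_1)(\gamma_1^l-\gamma_2^l)\{1+O(T^{-\sigma})\}.
$$
It follows that
$$
R:=\frac{\Delta_2}{2\Delta_1}=\gamma_1+\gamma_2+O(T^{-\sigma}),\qquad E_1X=\gamma_1+O(T^{-\sigma}).
$$

The ratios $n_j/(NT^{-a-b})$ converge in probability to positive constants. Given the counts, the two groups are independent random samples, and each moment of $X$ is bounded uniformly in large $T$. Thus $\bar X_{jl}-E_jX^l=O_p(T^{-b}v_T)$ and $\hat\Delta_l/\Delta_l=1+O_p(v_T)$. Since $a=2/\gamma_1-1/\gamma_2$, part (i) follows.

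*Part (ii).* Now $\hat\gamma_1-\gamma_1=o_p(v_T)$, and a Taylor expansion gives
$$
\hat a-a=\frac{\hat\Delta_2-2R\hat\Delta_1}{2\gamma_2^2\hat\Delta_1}+o_p(v_T).
$$
The numerator is the difference between the two sample means of $X^2-2RX$. By the definition of $R$, their expectations are equal. In each group the variance of $X^2-2RX$ converges to
$$
20\gamma_1^4-16(\gamma_1+\gamma_2)\gamma_1^3+4(\gamma_1+\gamma_2)^2\gamma_1^2=4\gamma_1^2\{\gamma_1^2+(\gamma_1-\gamma_2)^2\}.
$$
Lyapunov's theorem, applied conditionally on the counts, and Slutsky's theorem prove (ii). Also, $\widehat{\rm se}/v_T$ converges in probability to a positive constant.

*Part (iii).* We combine construction (B) with the tail perturbation of Hall and Welsh (1984). Let $T=N^{1/(a+3b+2\sigma)}$, $\delta=\epsilon T^{-\sigma}$, and
$$
u_*(y)=(1-\delta/a)(y/T)^\delta,\qquad u(y)=I(y\le T)+u_*(y)I(y>T).
$$
Set $f_1=uf_0$ and $h_1=uh_0$, with equal call effects. Then $f_1$ is a density, with $\bar F_1(y)=T^{-a}(y/T)^{-a+\delta}$ for $y\ge T$.

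For $1\le y\le T$,
$$
|u(y)/u_*(y)-1|\lesssim\delta\{1+\log(T/y)\}\lesssim y^{-\sigma}.
$$
Hence C3 holds uniformly on $y\ge1$, with exponents $a-\delta$ and $b+\delta$ and with $\Psi(x)=x$. The coefficients converge to those of $M_0$ because $\delta\log T\to0$.

For $y>T$, the ratio (B.8) is $1+O[\delta y^{-b}\{1+\log(y/T)\}]$, and for $y\le T$ it is 1. Respondents contribute $O(\delta^2T^{-a-3b})$ to $\chi^2$. With $m$ fixed, nonresponse contributes $O(\delta^2T^{-2a-4b})$. Thus $\chi^2\lesssim\epsilon^2/N$, and the sample laws are within $\eta$ for small $\epsilon$.

The exponents differ by $\delta$. If $a>1$, the means differ by an amount of order $\delta T^{1-a}$, while $\int\bar F^2dy$ changes by $O(\delta T^{1-2a})$. This gives the separation of the Gini indices. ∎

### B.6 Proof of Theorem 6

Since $a>3b$, (B.7) gives $\hat t-t=O_p(N^{-1/2})$. Put $v_S=(S^{a+3b}/N)^{1/2}$, so that $v_S=o(v_T)$.

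Apply Lemma 1 with $s=t\pm\Lambda N^{-1/2}$ and upper endpoint $S'\in\{S,2S\}$. Its condition holds for large $N$ because $v_S\to0$. By (B.5), for $y\le S'$,
$$
E\big|H_s(y)-H_s(S')-\{F(S')-F(y)\}\big|\le C_\Lambda N^{-1/2}(1+y)^{(3b-a)/2}.
$$
Here we used $S^{3b}/N=N^{-1/2}S^{(3b-a)/2}v_S$. The right side is $O(S^{-a}v_S)$ at $y=S$. Since $a<2+3b$, its integral over $(0,S)$ is $O(S^{1-a}v_S)$. The increments $H_s(y)-H_s(S')$ are monotone in $s$, so the same orders hold in probability at $s=\hat t$.

By C3, $\bar F(y)=\bar F(S)(y/S)^{-a}\{1+O(S^{-\sigma})\}$ uniformly for $y\ge S$. Therefore $\hat p(a)=\bar F(S)\{1+o_p(v_T)\}$ and $\int|\check H_a-\bar F|\,dy=o_p(S^{1-a}v_T)$. Since $\sup_y\check H_a(y)=O_p(1)$,
$$
\hat G(a)-\theta_{\rm Gini}=o_p(S^{1-a}v_T). \tag{B.11}
$$

Let $w(x)=x/\{(x-1)(1-2^{-x})\}$, for which $w'(x)<0$ on $x>1$. Uniformly for $x$ in a small neighborhood of $a$,
$$
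\frac d{dx}\int\check H_x\,dy=S\{H_{\hat t}(S)-H_{\hat t}(2S)\}w'(x),\qquad \frac d{dx}\int\check H_x^2\,dy=O_p(S^{-a}).
$$
The second bound follows from $\sup_y|\partial_x\check H_x(y)|=O_p(S^{-a})$ and $\int\check H_x\,dy=O_p(1)$. Hence, uniformly for $x$ between $a$ and $\hat a$,
$$
\hat G'(x)=\frac{\int\bar F^2dy}{\mu^2}\,S\bar F(S)(1-2^{-a})w'(a)\{1+o_p(1)\}.
$$
The leading term is nonzero and of exact order $S^{1-a}$. The mean value theorem, (B.11) and Theorem 5(ii) complete the proof. ∎
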